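# Distributed Solution of Consistent Linear Equations under Communication Delays: An Accelerated Rate without Tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of agents must solve a consistent system of linear equations whose rows are divided among them. They exchange only their current estimates, over links with unknown delays. We analyze an algorithm that has no parameters, assuming exact arithmetic and a prescribed local initialization. On a connected undirected network with lossless links and bounded time-varying delays, its error decays with an explicit exponent $\lambda_*\ge\sqrt{2/\kappa}/D$. Here $D$ is the delay diameter and $\kappa$ is a condition number of the partitioned least-squares cost. If messages are lost but the age of information stays bounded, half of this exponent remains. In the ill-conditioned regime, the pre-conditioned gradient method of Chakrabarti, Gupta and Chopra has exponent at most $\lambda_*^2\tau_{\max}$ under constant delays, however it is tuned. Within a standard class of span algorithms, $\lambda_*$ is the best dimension-independent worst-case exponent on every network, up to a factor that tends to one as the conditioning worsens. The algorithm also terminates, and its worst-case termination time is exactly optimal in that class.**

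## I. INTRODUCTION

Ill-conditioning and communication delay compound each other in a distributed linear solver. The first increases the number of exchanges needed, and the second makes each exchange slower. We study their combined cost for the system

$$Ax=b,\qquad A\in\mathbb R^{N\times n}, \tag{1}$$

whose rows are split into blocks $(A^i,b^i)$ held by agents $i\in[m]=\{1,\dots,m\}$. Every agent is to find the minimum-norm solution $x^*$. Three restrictions apply:

- a message contains the sender's estimate and nothing else,
- the delays, the size of the network and the spectrum of $A$ are unknown,
- no agent can determine $x^*$ from its own block.

Chakrabarti, Gupta and Chopra [1] treat this problem with a locally pre-conditioned gradient flow. Their main theorem asserts asymptotic convergence when $A$ has full column rank, the graph is connected and undirected, and the delays are constant and symmetric. It gives no rate. The projection-consensus method [2] converges exponentially, also on time-varying directed graphs with bounded delays [3], but its known rates are not accelerated.

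Accelerated rates are known under stronger coordination. The method of [4] uses a central node and gains tuned to a global spectrum. The decentralized methods of [5], [6] are synchronous and use bounds on the condition number and the spectral gap. For strongly convex optimization with heterogeneous delays, Even, Hendrikx and Massoulié [7] note a lower bound of order $D\sqrt\kappa\ln(1/\epsilon)$, adapted from [5]. Their decentralized algorithms use local delay bounds, and their time scale is the inverse gap of a delay-weighted Laplacian rather than the diameter $D$. Finite-time solvers exchange kernel bases [8], use nonsmooth delay-free flows [9], or extrapolate a time-invariant iteration [10]. Cihan [11] reconstructs the neighbors' equations in order to speed up convergence.

The update used below has known ancestors. An orthogonal projection $y$ of $x^*$ yields the valid equation $y^Tx^*=\|y\|^2$. Reusing projections in this way is the principle of the sequential accumulated projection methods [12]. The related Gearhart–Koshy method of [13] terminates, and it has an accelerated rate for symmetric sequential sweeps. Closest to our setting is Gaussian social learning, in which agents repeatedly project an unknown onto the span of their neighbors' past estimators. Mossel, Olsman and Tamuz [14] bound the termination time of that synchronous process by counting dimensions, and Theorem 1 adapts their argument.

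Our main result, Theorem 2, is that this uncoordinated process is accelerated, with an asymptotically sharp constant. We know of no earlier algorithm with an accelerated rate under the three restrictions above.

TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $\mathcal R,\ \mathcal R^i$ | row spaces of $A$ and $A^i$ |
| $P^i$ | orthogonal projector onto $\mathcal R^i$ |
| $H^i$ | $(A^i)^TA^i$ |
| $\sigma$ | smallest nonzero singular value of $A$ |
| $p$ | $\operatorname{rank}A-\max_i\operatorname{rank}A^i$ |
| $x^i(t),\ \bar x^i(t)$ | estimate of agent $i$, and its error $x^*-x^i(t)$ |
| $Y^i(t)$ | set of vectors received by agent $i$ during $[0,t]$ |

### A. Summary of Contributions

Time starts at $0$. Each message takes positive time, and finitely many messages arrive in any bounded interval. Arithmetic is exact, and computation time is counted as part of the delay.

**Assumption 1:** System (1) has a solution, and $\operatorname{rank}A^i<\operatorname{rank}A$ for every $i$.

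**Assumption 2:** There are a connected undirected graph $\mathbb G=([m],\mathbb E)$ and numbers $\tau^{ij}=\tau^{ji}>0$ with the following property. For all adjacent $i,j$ and all $t\ge0$,

$$x^i(s)\in Y^j(t+\tau^{ij})\quad\text{for some } s\in[t,t+\tau^{ij}]. \tag{2}$$

The links are called *lossless* if (2) always holds with $s=t$.

Thus links are lossless when each new estimate arrives within time $\tau^{ij}$, in any order. This covers the constant delays of [1]. It also covers slotted networks that carry one estimate per link per slot. The general form of (2) allows skipped and lost messages.

Let $\operatorname{dist}$ be the shortest-path metric with edge lengths $\tau^{ij}$, and let $D$ be its diameter. Let $\tau_{\min}$ and $\tau_{\max}$ be the extreme edge lengths. The data and the delays enter the rate through the single number

$$\lambda_*=\min\Big\{\max_{\{i,j\}\in\mathbb E}\frac{\|r^i-r^j\|}{\tau^{ij}}\ :\ r^i\in\mathcal R\cap\ker A^i,\ \|r^i\|=1\ \ \forall i\Big\}. \tag{3}$$

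Each $r^i$ is an error direction that agent $i$ cannot detect. So $\lambda_*$ measures how slowly such directions can vary across the network. It is bounded below by more familiar quantities.

***Lemma* 1:** Let Assumptions 1–2 hold, and put $\kappa=\sum_i\|A^i\|^2/\sigma^2$ and $\kappa'=m\max_i\|A^i\|^2/\sigma^2$. Let $W$ be any symmetric stochastic matrix whose nonzero off-diagonal entries lie on edges of $\mathbb G$, and let $1-\gamma$ be its second largest eigenvalue. Then

$$\lambda_*\ge\max\Big\{\frac1D\sqrt{\frac2\kappa},\ \frac1{\tau_{\max}}\sqrt{\frac{2\gamma}{\kappa'}}\Big\}.$$

*Proof:* See Appendix A. ∎

***Remark* 1:** Multiplying a block $(A^i,b^i)$ on the left by an invertible matrix leaves $\lambda_*$ unchanged. Lemma 1 therefore holds with the best such local pre-conditioners, and no agent has to find them.

The **contributions**, all under Assumption 1, are as follows.

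1) Under Assumption 2 the error decays with exponent $\lambda_*$ for lossless links and $\lambda_*/2$ in general, with constants independent of the dimension (Theorem 2). No coordinator, synchronization or tuning is used, in contrast to [4]–[7].
2) On every instance of the setting of [1] with $\lambda_*\tau_{\max}\le1$, the method of [1] has exponent at most $\lambda_*^2\tau_{\max}$, for all gains (Proposition 1).
3) The exact solution is reached after $2p+1$ rounds of information flow, even with one-way links and unbounded delays (Theorem 1). Under Assumption 2 this takes time at most $(2p+1)D$.
4) Among span algorithms, on every network with constant delays, the worst-case time $(2p+1)D$ is optimal. The dimension-independent exponent is optimal up to the factor $1+\lambda_*^2\tau_{\min}^2/2$ when $\lambda_*\tau_{\min}\le1$ (Theorem 3).

## II. SHORTCOMING OF THE PRE-CONDITIONED GRADIENT METHOD

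Let $\mathcal N^i$ be the neighbor set of agent $i$. For gains $k,\eta>0$, put $K^i=k(H^i+|\mathcal N^i|I)^{-1}$. The method of [1] is

$$\dot x^i(t)=K^i\Big[\eta(\eta I+K^i)^{-1}\sum_{j\in\mathcal N^i}\big(x^j(t-\tau^{ij})-x^i(t)\big)-(A^i)^T\big(A^ix^i(t)-b^i\big)\Big]. \tag{4}$$

The delays limit its speed in a way that no choice of gains can overcome.

***Proposition* 1:** Let Assumption 1 hold, let $A$ have full column rank, and let $\mathbb G$ be connected with constant delays $\tau^{ij}=\tau^{ji}>0$. If $\lambda_*\tau_{\max}\le1$, then for all $k,\eta>0$ the flow (4) has a solution

$$x^i(t)=x^*+e^{-\alpha t}v^i,\qquad (v^1,\dots,v^m)\ne0,\qquad 0<\alpha\le\lambda_*^2\tau_{\max}.$$

*Proof:* See Appendix B. ∎

*Example 1.* The two-agent example of [1] has $A^1=[1\ \ 0.99]$, $A^2=[1\ \ 1.01]$ and delay $2$. The two kernels meet at an angle of about $0.01$, so $\lambda_*\approx5\cdot10^{-3}$. The exponent of (4) is then below $5.1\cdot10^{-5}$ for all gains.

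## III. PROPOSED ALGORITHM

Each agent treats a received estimate $y$ as the additional equation $y^Tx=\|y\|^2$. It keeps the minimum-norm solution of all the equations it has. In the recursive form below, the fixed pre-conditioner $K^i$ is replaced by a projector $\Pi^i$ learned from the messages.

---

**Algorithm 1** (agent $i$)

1: set $x^i\leftarrow(A^i)^+b^i$ and $\Pi^i\leftarrow I-P^i$, and transmit $x^i$

2: **for** each received vector $y$ **do**

3: $\quad w\leftarrow\Pi^i(y-x^i)$

4: $\quad$ **if** $w\neq0$, update

$$x^i\leftarrow x^i+\frac{y^T(y-x^i)}{\|w\|^2}\,w,\qquad \Pi^i\leftarrow\Pi^i-\frac{ww^T}{\|w\|^2} \tag{5}$$

5: $\quad$ transmit $x^i$ if it has changed

6: **end for**

---

Here $(A^i)^+$ is the pseudoinverse, and $x^i(t)$ is the estimate after all arrivals up to time $t$ have been processed. Simultaneous arrivals are processed before transmitting. On unreliable links an agent may also repeat its current estimate. Storage and work per message are $O(n^2)$, the same order as for applying a dense $K^i$.

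### A. Convergence Analysis

For $t\ge0$ define $V^i(t)=\mathcal R^i+\operatorname{span}Y^i(t)$.

***Lemma* 2:** Under Assumption 1, $V^i(t)\subseteq\mathcal R$, and $x^i(t)$ is the orthogonal projection of $x^*$ onto $V^i(t)$. In particular $\bar x^i(t)\in\mathcal R\cap\ker A^i$, and

$$\|x^*-y\|^2=\|\bar x^i(t)\|^2+\|x^i(t)-y\|^2\qquad\forall y\in V^i(t). \tag{6}$$

*Proof:* See Appendix C. ∎

Call an interval $[s,t]\subset[0,\infty)$ a *round* if information passes from every agent to every other within it. Precisely, for all $i\ne j$ there must be agents $i=i_1,\dots,i_\ell=j$ and times $s\le t_1\le\dots\le t_\ell=t$ with $x^{i_k}(t_k)\in Y^{i_{k+1}}(t_{k+1})$ for $k<\ell$. This requires neither two-way links nor bounded delays.

***Theorem* 1:** Consider Algorithm 1 under Assumption 1. If $[T_0,T_1],\dots,[T_{2p},T_{2p+1}]$ are rounds, then $x^i(t)=x^*$ for all $i$ and all $t\ge T_{2p+1}$. Under Assumption 2, every interval $[t,t+D]$ with $t\ge0$ is a round, so all agents hold $x^*$ from time $(2p+1)D$ on.

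*Proof:* See Appendix D. ∎

Theorem 1 says little when the dimension is large. To obtain a dimension-independent rate we average each error trajectory with an exponentially growing weight.

Let $x^*\ne0$. A *projection path* is a nondecreasing family of subspaces $V(t)\subseteq\mathbb R^n$, $t\in\mathbb R$, with $V(t)=\{0\}$ for all sufficiently negative $t$ and $x^*\in V(t)$ for all sufficiently large $t$. Write $x(t)$ for the projection of $x^*$ onto $V(t)$, and $\bar x(t)=x^*-x(t)$. For $\lambda>0$, the *transform* of the path is

$$z=\lambda\int_{-\infty}^{\infty}e^{\lambda t}\,\bar x(t)\,dt. \tag{7}$$

The next lemma is the core of the analysis. Two paths that hear each other have transforms pointing in nearly the same direction, and the deviation is *linear* in $\lambda$ times the delay. This linearity produces the acceleration.

***Lemma* 3:** (a) For every projection path and every $t_0\in\mathbb R$,

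$$\|z\|^2=2\lambda\int_{-\infty}^\infty e^{2\lambda t}\|\bar x(t)\|^2dt\ \ge\ e^{2\lambda t_0}\|\bar x(t_0)\|^2. \tag{8}$$

In particular $z\ne0$.

(b) Let $V,V'$ be projection paths with transforms $z,z'$. Suppose that $x(t)\in V'(t+a)$ and $x'(t)\in V(t+a')$ for all $t$, where $a,a'\ge0$ and $a+a'>0$. Then

$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\lambda\,\frac{a+a'}2 .$$

*Proof:* See Appendix E. ∎

Deducing acceleration from orthogonality within weighted sums goes back to the analysis of conjugate-gradient-type methods in [15]. Here the orthogonality holds only along each link separately, and no common Krylov subspace is available.

***Theorem* 2:** Consider Algorithm 1 under Assumptions 1–2. Let $0<\rho\le\lambda_*$ if the links are lossless, and $0<\rho\le\lambda_*/2$ otherwise. Then for every agent $i$ and every $t\ge0$,

$$\|x^i(t+D)-x^*\|\le\min\big\{(1+2\rho t)\,e^{1-\rho t},\ 3e^{-\rho t/2}\big\}\,\|x^*\|. \tag{9}$$

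In particular, with lossless links, all agents have relative error at most $\epsilon\in(0,1)$ from time

$$D\Big(1+\sqrt{2\kappa}\,\ln\frac3\epsilon\Big)$$

on.

*Proof:* See Appendix F. ∎

***Remark* 2:** Algorithm 1 never reads a clock, so Theorem 2 may be applied after any increasing homeomorphic change of time. For example, suppose an estimate sent at time $t$ arrives within $\beta^{ij}(1+t)$, where $\beta^{ij}=\beta^{ji}>0$. These delays are unbounded. In the time variable $\ln(1+t)$, however, the links are lossless with $\tau^{ij}=\ln(1+\beta^{ij})$, and (9) gives polynomial decay in $t$.

## IV. LOWER BOUNDS

Consider a connected network in which every message on edge $\{i,j\}$ takes time exactly $\tau^{ij}=\tau^{ji}>0$. Let $L^i(t)$ be the smallest $H^i$-invariant subspace that contains $(A^i)^Tb^i$ and all vectors received by agent $i$ up to time $t$. A *span algorithm* is one in which every vector that agent $i$ sends or outputs at time $t$ lies in $L^i(t)$. Restrictions of this kind are standard in distributed lower bounds [5], [16].

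A span algorithm may send any number of vectors, solve local problems exactly, and use coefficients tuned to the whole instance. The flow (4) with zero initial data is a span algorithm. So is Algorithm 1. Indeed, by Lemma 2,

$$x^i(t)\in(H^i)^+(A^i)^Tb^i+(I-P^i)\operatorname{span}Y^i(t),$$

and $(H^i)^+$ and $P^i$ are polynomials in $H^i$. Protocols that forward rows of $A$ or kernel bases, such as [8], are outside the class.

***Theorem* 3:** In such a network, let $i\ne j$, $d=\operatorname{dist}(i,j)$, $0<\lambda\le1/d$ and $n\ge2$. There is a system in $n$ unknowns that satisfies Assumption 1, has full column rank, and has $\lambda_*\ge\lambda$ and $\kappa\le4/(\lambda d)^2$, on which every span algorithm obeys the following bounds.

(a) For every agent $v$ and all $0\le t\le(n/2-1)d$,

$$\|x^v(t)-x^*\|\ge\tfrac16\exp\!\big(-\lambda(1+\tfrac12\lambda^2d^2)\,t\big)\,\|x^*\|.$$

(b) If $n$ is odd, then $n=2p+1$, and $x^j(t)\ne x^*$ for all $t<(2p+1)d$.

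*Proof:* See Appendix G. ∎

Three consequences hold on every such network.

- Take $d=\tau_{\min}$ and $\lambda\le1/\tau_{\min}$. Over systems of all dimensions with $\lambda_*\ge\lambda$, no span algorithm can guarantee an exponent above $\lambda(1+\lambda^2\tau_{\min}^2/2)$. Algorithm 1 guarantees $\lambda$. The ratio tends to one as $\lambda\to0$.
- Take $d=D$ and $\lambda=2/(D\sqrt{\kappa_0})$ with $\kappa_0\ge4$. Over systems with $\kappa\le\kappa_0$, the simpler exponent $\sqrt{2/\kappa_0}/D$ is optimal up to the factor $\sqrt2\,(1+2/\kappa_0)$.
- Take $d=D$ in part (b). For every $p\ge1$, no span algorithm improves on the worst-case termination time $(2p+1)D$.

## V. DISCUSSION

Under the network and data hypotheses of [1], and with the same kind of messages, asymptotic convergence has been strengthened to termination together with an accelerated rate. Both are sharp among span algorithms in the sense of Section IV. The delays may vary in time, messages may be lost, and $A$ may be rank deficient.

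The results have limits. They concern exact arithmetic and consistent data, and we report no numerical experiments. Unlike (4), Algorithm 1 needs its prescribed initialization and does not forget a corrupted message. Its behavior under rounding, especially when $w$ in (5) is small, is not analyzed here. Optimality is a worst-case statement. Since $\kappa$ can exceed the condition number of $A^TA$ by a factor of up to $m$, a method with a coordinator, such as [4], can have a better bound on a particular system. Finally, Lemma 3 uses both directions of a link, and for one-way links we have proved only termination.

## APPENDIX

### A. Proof of Lemma 1

Let $(r^i)$ attain the minimum in (3). Let $(\pi_i)$ be probability weights with $\sum_i\pi_iP^i\succeq\mu I$ on $\mathcal R$, and put $r_0=\sum_i\pi_ir^i\in\mathcal R$. Since $P^ir^i=0$ and $\|r^i\|=1$,

$$\|r_0\|^2=\sum_i\pi_i\,r_0^Tr^i\le\sum_i\pi_i\|(I-P^i)r_0\|\le\sqrt{1-\mu}\,\|r_0\|,$$

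where the last step is the Cauchy–Schwarz inequality. Hence $1-\|r_0\|^2\ge\mu$.

We have $H^i\preceq\|A^i\|^2P^i$, and $\sum_iH^i\succeq\sigma^2I$ on $\mathcal R$. So weights $\pi_i$ proportional to $\|A^i\|^2$ allow $\mu=1/\kappa$. Then

$$\frac1\kappa\le1-\|r_0\|^2=\frac12\sum_{i,j}\pi_i\pi_j\|r^i-r^j\|^2\le\frac12\lambda_*^2D^2 .$$

Likewise, the weights $\pi_i=1/m$ allow $\mu=1/\kappa'$. Then

$$\frac{\gamma m}{\kappa'}\le\gamma\sum_i\|r^i-r_0\|^2\le\sum_{\{i,j\}\in\mathbb E}W_{ij}\|r^i-r^j\|^2\le\frac m2\lambda_*^2\tau_{\max}^2 .$$

The two displays give the claim.

### B. Proof of Proposition 1

Put $M^i=\eta^{-1}I+(K^i)^{-1}\succ0$ and $G^i=(I+K^i/\eta)H^i$. The matrix $K^i$ is a positive definite function of $H^i$. So $G^i$ is symmetric and positive semi-definite, with kernel $\ker A^i$. Multiplying (4) by $M^i$ gives

$$M^i\dot{\bar x}^i(t)=\sum_{j\in\mathcal N^i}\big(\bar x^j(t-\tau^{ij})-\bar x^i(t)\big)-G^i\bar x^i(t).$$

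Thus $x^i(t)=x^*+e^{-\alpha t}v^i$ is a solution exactly when $Q(\alpha)v=0$, where $Q(\alpha)$ is the symmetric matrix of the quadratic form

$$\sum_i(v^i)^T(G^i-\alpha M^i)v^i+\sum_{\{i,j\}\in\mathbb E}\Big(\|v^i\|^2+\|v^j\|^2-2e^{\alpha\tau^{ij}}(v^i)^Tv^j\Big). \tag{10}$$

Connectivity and full column rank give $Q(0)\succ0$.

Now take $\alpha_0=\lambda_*^2\tau_{\max}$, and let $v^i=r^i$ attain the minimum in (3). On an edge, $a=(\lambda_*\tau^{ij})^2\le1$, so

$$(r^i)^Tr^j\ge1-a/2\ge e^{-a}\ge e^{-\alpha_0\tau^{ij}}.$$

At $\alpha=\alpha_0$, every edge term of (10) is therefore nonpositive. The first sum is negative because $G^ir^i=0$. By continuity, the smallest eigenvalue of $Q(\alpha)$ vanishes at some $\alpha\in(0,\alpha_0)$.

### C. Proof of Lemma 2

We use induction over the arrivals, in order of time. The hypothesis is that $x^i$ is the projection of $x^*$ onto the current subspace $V^i\subseteq\mathcal R$, and that $\Pi^i$ projects onto $(V^i)^\perp$. It holds initially because $(A^i)^+b^i=P^ix^*$.

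An arriving vector $y$ is an earlier estimate. By the hypothesis, $y\in\mathcal R$ and $y^Tx^*=\|y\|^2$. Since $\Pi^ix^i=0$, we have $w=\Pi^iy$. If $w=0$, the subspace is unchanged. Otherwise it becomes the orthogonal sum of $V^i$ and $\operatorname{span}\{w\}$, and the projection of $x^*$ increases by $(w^Tx^*)w/\|w\|^2$. Moreover,

$$w^Tx^*=y^T\Pi^ix^*=y^T(x^*-x^i)=y^T(y-x^i).$$

This is the update (5), which completes the induction.

Finally, $x^*\in\mathcal R$ and $\bar x^i(t)\perp V^i(t)\supseteq\mathcal R^i$. This gives $\bar x^i(t)\in\mathcal R\cap\ker A^i$ and (6).

### D. Proof of Theorem 1

Let $[s,t]$ be a round and let $i\ne j$. In the sequence

$$x^i(s),\ x^{i_1}(t_1),\ \dots,\ x^{i_\ell}(t_\ell)=x^j(t),$$

each vector lies in the subspace that defines the next one. By (6),

$$\|\bar x^j(t)\|\le\|\bar x^i(s)\|,\quad\text{with equality only if }x^j(t)=x^i(s). \tag{11}$$

The same holds for $j=i$, directly from (6).

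Suppose $\bar x^i(s)\ne0$. Since $\bar x^i(s)\in\mathcal R$, some $j$ has $A^j\bar x^i(s)\ne0$. But $A^j\bar x^j(t)=0$, so (11) is strict for this $j$. Applying (11) from $j$ back to $i$ in the next round shows that the error of agent $i$ strictly decreases over two rounds. Hence $\dim V^i$ increases over any two consecutive rounds that start with $x^i\ne x^*$.

Choose $i$ with $\operatorname{rank}A^i$ maximal. After $p$ increases of dimension, $V^i=\mathcal R$. So $x^i(T_{2p})=x^*$. One more round brings $x^*$ to all agents by (11), and errors never increase afterwards.

Now let Assumption 2 hold. Take a shortest path $i_1,\dots,i_\ell$ from $i$ to $j$, and put $a_k=t+\operatorname{dist}(i,i_k)$. By (2) there are times $t_k\in[a_k,a_{k+1}]$, $k<\ell$, with $x^{i_k}(t_k)\in Y^{i_{k+1}}(a_{k+1})$. Put $t_\ell=t+D$. Since $a_{k+1}\le t_{k+1}$ for all $k<\ell$, the interval $[t,t+D]$ is a round.

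### E. Proof of Lemma 3

(a) The family $V(t)$ runs through a finite chain of subspaces, changing at times $\theta_1\le\dots\le\theta_L$. The corresponding increments $\Delta_1,\dots,\Delta_L$ of $x(t)$ are pairwise orthogonal. Except at finitely many $t$, we have $\bar x(t)=\sum_{l:\,\theta_l>t}\Delta_l$. Integration gives

$$z=\sum_le^{\lambda\theta_l}\Delta_l,\qquad 2\lambda\int_{-\infty}^\infty e^{2\lambda t}\|\bar x(t)\|^2dt=\sum_le^{2\lambda\theta_l}\|\Delta_l\|^2=\|z\|^2 .$$

Since $\|\bar x(t)\|$ is nonincreasing, restricting the integral to $t\le t_0$ gives the inequality in (8).

(b) The proof has three steps:

1) sample the two paths alternately, obtaining a sequence with orthogonal increments;
2) recover $z$ and $z'$ by averaging over the sampling offset;
3) compare the two averages.

*Step 1.* Put $\tau=(a+a')/2$. Replacing $V'(t)$ by $V'(t+a-\tau)$ multiplies $z'$ by a positive number and turns both $a$ and $a'$ into $\tau$. So assume $a=a'=\tau$, and write $\zeta=\lambda\tau$ and $q=e^{-\zeta}$.

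Fix $u\in[0,2\tau)$ and set $t_k=u+k\tau$ for $k\in\mathbb Z$. Define

$$(y_k,U_k)=\begin{cases}(x(t_k),V(t_k)),&k\text{ even},\\ (x'(t_k),V'(t_k)),&k\text{ odd}.\end{cases}$$

If $k\le l$, then $y_k\in U_l$. For equal parities this is monotonicity. For different parities it follows from the hypothesis and monotonicity, since $t_l\ge t_k+\tau$. As $x^*-y_l\perp U_l$, we obtain $y_k^Ty_l=y_k^Tx^*$ for all $l\ge k$.

Consequently $\delta_l=y_l-y_{l-1}$ is orthogonal to every $y_k$ with $k<l$, so the $\delta_l$ are pairwise orthogonal. Only finitely many of them are nonzero, and $x^*-y_k=\sum_{l>k}\delta_l$.

*Step 2.* Define the following bounded, piecewise continuous functions of $u$:

$$g_0=\sum_{l\text{ even}}e^{\lambda t_l}\delta_l,\qquad g_1=\sum_{l\text{ odd}}e^{\lambda t_l}\delta_l,\qquad f=g_1+qg_0,\qquad f'=qg_1+g_0 .$$

By Step 1, $g_0\perp g_1$. The sum of $e^{\lambda t_k}$ over even $k<l$ equals $e^{\lambda t_l}q/(1-q^2)$ if $l$ is odd, and $e^{\lambda t_l}q^2/(1-q^2)$ if $l$ is even. Exchanging the order of summation, and repeating the computation with $2\lambda$ in place of $\lambda$, gives

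$$\sum_{k\text{ even}}e^{\lambda t_k}\bar x(t_k)=\frac{q}{1-q^2}\,f,$$

$$\sum_{k\text{ even}}e^{2\lambda t_k}\|\bar x(t_k)\|^2=\frac{q^2}{1-q^4}\big(\|g_1\|^2+q^2\|g_0\|^2\big)=\frac{q^2}{1-q^4}\,\|f\|^2 .$$

Let $\langle\cdot\rangle$ denote the mean over $u\in[0,2\tau)$. As $u$ varies, the times $t_k$ with $k$ even cover $\mathbb R$ exactly once. Hence (7) and (8) yield

$$z=\frac{\zeta}{\sinh\zeta}\,\langle f\rangle,\qquad\|z\|^2=\frac{2\zeta}{\sinh2\zeta}\,\nu^2,\qquad\text{where }\nu=\langle\|f\|^2\rangle^{1/2}.$$

Summing over odd $k$ gives the same formulas for $z'$, $f'$ and $\nu'=\langle\|f'\|^2\rangle^{1/2}$. In particular $\nu,\nu'>0$, and

$$\frac z{\|z\|}-\frac{z'}{\|z'\|}=\sqrt{\zeta\coth\zeta}\ \Big\langle\frac f\nu-\frac{f'}{\nu'}\Big\rangle. \tag{12}$$

*Step 3.* Since $g_0\perp g_1$,

$$f^Tf'=q\big(\|g_0\|^2+\|g_1\|^2\big)=\frac{\|f\|^2+\|f'\|^2}{2\cosh\zeta}.$$

Therefore $\langle f^Tf'\rangle\ge\nu\nu'/\cosh\zeta$. Jensen's inequality applied to (12) now gives

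$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|^2\le\zeta\coth\zeta\,\Big(2-\frac2{\cosh\zeta}\Big)=2\zeta\tanh\frac\zeta2\le\zeta^2 .$$

### F. Proof of Theorem 2

If $x^*=0$, all estimates vanish by Lemma 2. Otherwise rescale so that $\|x^*\|=1$. For $t<0$ set $V^i(t)=\{0\}$ and $x^i(t)=0$. By Lemma 2 and Theorem 1, each $V^i$ is a projection path.

Fix $0<\lambda<\rho$. Let $z^i$ be the transform of $V^i$, and put $S_i=\|z^i\|$ and $S=\min_iS_i$. Let $c=1$ for lossless links and $c=2$ otherwise, so that $c\rho\le\lambda_*$. We compare the directions and the lengths of neighboring transforms, and then use (3) to bound $S$.

*Directions.* We claim that on each edge, with $\tau=\tau^{ij}$,

$$\Big\|\frac{z^i}{S_i}-\frac{z^j}{S_j}\Big\|\le c\lambda\tau. \tag{13}$$

For lossless links this is Lemma 3(b) with $a=a'=\tau$.

In general, let $\tilde V^i(t)$ be the largest of the subspaces $V^i(s)$ for which $s\le t+\tau$ and $x^i(s)\in V^j(t+\tau)$. It exists because the $V^i(s)$ form a finite chain and all sufficiently negative $s$ qualify. The set of qualifying $s$ grows with $t$, so $\tilde V^i$ is nondecreasing. By (2) for $t\ge0$, and trivially for $t<0$,

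$$V^i(t)\subseteq\tilde V^i(t)\subseteq V^i(t+\tau).$$

So $\tilde V^i$ is a projection path. Define $\tilde V^j$ in the same way with $i$ and $j$ exchanged. The projection of $x^*$ onto $\tilde V^i(t)$ is a qualifying $x^i(s)$. It therefore lies in $V^j(t+\tau)\subseteq\tilde V^j(t+\tau)$, and the symmetric statement holds for $\tilde V^j$.

Apply Lemma 3(b) to $(V^i,\tilde V^i)$ and to $(V^j,\tilde V^j)$ with $(a,a')=(0,\tau)$. Apply it to $(\tilde V^i,\tilde V^j)$ with $(a,a')=(\tau,\tau)$. The three bounds add up to $2\lambda\tau$, which proves (13).

*Lengths.* By (2) and (6), $\|\bar x^j(t+\tau)\|\le\|\bar x^i(t)\|$ for $t\ge0$. This also holds for $t<0$, where the right side equals $1$. So (8) gives $S_j\le e^{\lambda\tau}S_i$, and likewise with $i$ and $j$ exchanged. Hence

$$\Big|\frac1{S_i}-\frac1{S_j}\Big|\le\frac{1-e^{-\lambda\tau}}S\le\frac{\lambda\tau}S. \tag{14}$$

*Bound on $S$.* We show that

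$$S\le\frac{\rho+\lambda}{\rho-\lambda}. \tag{15}$$

We may assume $S>1$. Negative times contribute exactly $x^*$ to (7). So by Lemma 2,

$$u^i:=\frac{z^i-x^*}{S_i}=\frac\lambda{S_i}\int_0^\infty e^{\lambda t}\bar x^i(t)\,dt\ \in\ \mathcal R\cap\ker A^i .$$

We have $\|u^i\|\ge1-1/S>0$. By (13) and (14), $\|u^i-u^j\|\le c\lambda\tau^{ij}(1+1/S)$ on every edge.

The unit vectors $r^i=u^i/\|u^i\|$ are admissible in (3), and

$$\|u^i\|\,\|u^j\|\,\|r^i-r^j\|^2=\|u^i-u^j\|^2-\big(\|u^i\|-\|u^j\|\big)^2\le\|u^i-u^j\|^2 .$$

It follows that

$$c\rho\le\lambda_*\le c\lambda\,\frac{S+1}{S-1},$$

which rearranges to (15).

*Conclusion.* Choose $j$ with $S_j=S$. By (8), $\|\bar x^j(t)\|\le Se^{-\lambda t}$. Since $[t,t+D]$ is a round, (11) and (15) give

$$\|\bar x^i(t+D)\|\le\frac{\rho+\lambda}{\rho-\lambda}\,e^{-\lambda t}\qquad\forall i,\ \forall t\ge0,\ \forall\lambda\in(0,\rho).$$

The choice $\lambda=\rho/2$ gives the second bound in (9). For $t>0$, the choice $\lambda=\rho^2t/(1+\rho t)$ makes the prefactor $1+2\rho t$ and gives $\lambda t\ge\rho t-1$. This is the first bound, which is trivial at $t=0$. The stated time to accuracy $\epsilon$ follows from the second bound with $\rho=\sqrt{2/\kappa}/D$, a choice that Lemma 1 permits.

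### G. Proof of Theorem 3

We split a chain of equations between two agents, following [16] and [5].

*The system.* Put $\omega=\lambda d\le1$. Define $\zeta>0$ by $\cosh\zeta=(1-\omega^2/2)^{-1}$, and let $q=e^{-\zeta}$. Then

$$\omega^2=2-\frac{4q}{1+q^2}=\frac{2(1-q)^2}{1+q^2}. \tag{16}$$

Since $\cosh\zeta\le2$, we have $q\ge2-\sqrt3$. Since $\zeta^2/2\le\cosh\zeta-1$, we also have

$$\zeta\le\omega(1-\omega^2/2)^{-1/2}\le\omega(1+\omega^2/2). \tag{17}$$

Agent $i$ holds the equation $x_1=1$ and the equations $x_{k+1}-qx_k=0$ for even $k$, $2\le k<n$. Agent $j$ holds $x_{k+1}-qx_k=0$ for odd $k$, $1\le k<n$. All other agents hold $0=0$.

The unique solution is $x^*=(1,q,\dots,q^{n-1})^T$, and Assumption 1 holds. The nonzero rows of $A$ form the identity minus $q$ times a shift, so $\sigma\ge1-q$. The rows within each block are orthogonal, so $\|A^i\|^2,\|A^j\|^2\le1+q^2$. By (16), $\kappa\le4/\omega^2$.

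*The bound on $\lambda_*$.* Let $\mathbf e_k$ be the coordinate vectors. Put $f_k=(\mathbf e_k+q\mathbf e_{k+1})/\sqrt{1+q^2}$ for $k<n$, and $f_n=\mathbf e_n$. The $f_k$ with $k$ even are an orthonormal basis of $\ker A^i$. Those with $k$ odd are an orthonormal basis of $\ker A^j$.

Let $\beta=q/(1+q^2)$. Then $f_k^Tf_{k+1}=\beta$ for $k\le n-2$, and $0<f_{n-1}^Tf_n\le\sqrt2\,\beta$. All other distinct pairs are orthogonal. For unit vectors $r^i=\sum_{k\text{ even}}\alpha_kf_k$ and $r^j=\sum_{k\text{ odd}}\alpha_kf_k$,

$$(r^i)^Tr^j\le\beta\sum_{k=1}^{n-2}\frac{\alpha_k^2+\alpha_{k+1}^2}2+\beta\Big(\frac{\alpha_{n-1}^2}2+\alpha_n^2\Big)\le\beta\sum_{k=1}^n\alpha_k^2=2\beta .$$

By (16), $\|r^i-r^j\|\ge\omega$. Summing along a shortest path from $i$ to $j$ gives $\lambda_*d\ge\omega$, that is, $\lambda_*\ge\lambda$.

*Propagation.* Let $F_k$ be the span of the first $\min\{k,n\}$ coordinate vectors, with $F_0=\{0\}$. It is $H^i$-invariant for odd $k$ and $H^j$-invariant for even $k$. For every other agent $v$ we have $H^v=0$, so every $F_k$ is invariant.

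Put $o_k=i$ for odd $k$ and $o_k=j$ for even $k$, and define

$$\theta_k(v)=(k-1)d+\operatorname{dist}(o_k,v),\qquad k\ge1 .$$

By the triangle inequality, $\theta_k(v)$ is nondecreasing in $k$. Let $k_v(t)$ be the largest $k$ with $\theta_k(v)\le t$, or $0$ if there is none.

We have $\theta_1(i)=0$ and $\theta_k(o_{k+1})=\theta_{k+1}(o_{k+1})$. So for $t\ge0$, $k_i(t)$ is odd and $k_j(t)$ is even. Hence, for every agent $v$, the subspace $F_{k_v(t)}$ is $H^v$-invariant. It also contains $(A^v)^Tb^v$, which equals $\mathbf e_1$ for $v=i$ and vanishes otherwise.

For adjacent agents $v,v'$, the triangle inequality gives $k_{v'}(t-\tau^{vv'})\le k_v(t)$. A vector that $v$ has received from $v'$ by time $t$ was sent by time $t-\tau^{vv'}$. Induction on $\lfloor t/\tau_{\min}\rfloor$ therefore shows that

$$L^v(t)\subseteq F_{k_v(t)}\qquad\forall v,\ \forall t\ge0. \tag{18}$$

*Part (a).* For $t\le(n/2-1)d$, the index $k=k_v(t)$ satisfies $k\le1+t/d\le n/2$. By (18),

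$$\frac{\|x^v(t)-x^*\|^2}{\|x^*\|^2}\ge\frac{q^{2k}-q^{2n}}{1-q^{2n}}\ge\frac{q^{2k}}{1+q^n}\ge\frac{q^2}2\,e^{-2\zeta t/d}.$$

Since $q/\sqrt2\ge(2-\sqrt3)/\sqrt2>1/6$, the claim follows from (17).

*Part (b).* For odd $n$, the largest local rank is $\operatorname{rank}A^i=(n+1)/2$, so $n=2p+1$. Also $\theta_n(j)=nd$. For $t<nd$, (18) gives $x^j(t)\in F_{n-1}$, whereas $x^*\notin F_{n-1}$.
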